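# Decision-Dependent Contextual Optimization with Many Features: Polynomial Sample Size and the Exact Minimax Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** The contextual gradient descent (CGD) algorithm for decision-dependent stochastic optimization is guaranteed to approach the optimal cost only up to an error floor, and only beyond an unspecified sample size. Floor-free bounds based on local weights need a sample that is exponential in the number $p$ of features. We assume that the outcome distribution is Lipschitz in the context, and we average the error over contexts. A weighted sample average with signed weights then has no floor, needs no convexity, and reaches any fixed accuracy with sample size and running time polynomial in $p$. We also determine the best possible error. For Gaussian contexts, a known historical policy and $p^k\ll N\ll p^{k+1}$ samples, the minimax error converges to $V(\lambda/\sqrt{k+1})$. Here $\lambda$ is the sensitivity to the context, and $V(\lambda)$ is the worst-case cost of ignoring the context. This identity holds for each Lipschitz loss separately.

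**Key words:** contextual optimization, decision dependency, high-dimensional features, minimax error

## 1 Introduction

A decision maker (DM) who observes features $z\in\mathbb R^p$ before choosing $x\in\mathcal X\subset\mathbb R^d$ faces the problem

$$\min_{x\in\mathcal X}\ g(x,z):=\mathbb E_{y\sim P_{x,z}}[l(x,y)].\tag{1}$$

The loss $l$ is known. The distribution $P_{x,z}$ responds to both the decision and the context, and must be learned from $N$ historical records.

The paper *Tackling Decision Dependency in Contextual Stochastic Optimization*, cited below as [CGD], approaches (1) by descending along a weighted average of historical loss gradients. Its Theorem 1 concerns a convex loss that is $L_1$-Lipschitz in $x$ and $L_2$-Lipschitz in $y$, and a distribution that is $\varepsilon$-sensitive to $x$. For every $\zeta>0$ and all $N$ beyond some $N_0$, the iterates $x^r$ with step sizes $\eta^r$ satisfy

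$$\min_r g(x^r,z)-g(x^*,z)\le \varepsilon L_2\frac{\sum_r\eta^r\|x^r-x^*\|}{\sum_r\eta^r}+\frac{\|x^0-x^*\|^2+L_1^2\sum_r(\eta^r)^2}{2\sum_r\eta^r}+\frac32\zeta.\tag{2}$$

This guarantee has two limitations. First, the leading term is a floor that data cannot reduce. If $l(x,y)=y$ and $y=\varepsilon\|x-x^*\|$, then CGD never moves and its error equals that term.

Second, $N_0$ is not quantified. Local weights need historical contexts near $z$, and such contexts appear only when $N$ is exponential in $p$. Global minimization of a locally weighted objective removes the floor (Bertsimas and Kallus 2020, Bertsimas and McCord 2018), but it keeps this second limitation. We address both.

### 1.1 Contributions

**No floor at polynomial sample size.** Theorem 1 bounds the average error by $15\zeta$ beyond an explicit $N_0$ that is polynomial in $p$. The algorithm runs in polynomial time. It needs neither convexity nor knowledge of the historical policy.

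**The exact minimax error.** Theorem 2, our main result, identifies the limiting minimax error between any two consecutive powers of $p$. Its upper and lower bounds coincide for every loss and every $\varepsilon$.

**The optimal degree of the polynomial.** Outside a discrete set of accuracies, error $\zeta$ requires $\Theta(p^{k^*})$ samples for an integer $k^*$ that we characterize. When $\varepsilon>0$, the worst losses have

$$k^*=(2+o(1))\,d\,(\lambda L_2/\zeta)^2\log(1/\zeta)\qquad(\zeta\to0),$$

and these losses can be taken convex or strongly convex.

Our setting differs from that of (2) in three respects. We work in a compact decision region. We assume Lipschitz dependence on the context, since no uniform sample bound exists without some such condition. We also average the error over contexts, which Proposition 1(b) shows is necessary for a polynomial bound. Theorem 2 further assumes a known historical policy. It is exact for Gaussian contexts and gives two-sided bounds for uniform ones.

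### 1.2 Applications

**Price-setting newsvendor.** The DM chooses a price $x_1$ and an order quantity $x_2$, with loss $-x_1\min\{y,x_2\}+cx_2-s(x_2-y)_+$. This loss is not convex, so (2) does not cover it. It is Lipschitz on bounded sets, so our results do. The problem has two decisions and possibly many demand features, which is the regime studied here.

### 1.3 Literature Review

**Weighted contextual models.** Bertsimas and Kallus (2020) introduced weighted sample average approximation (SAA) and proved its asymptotic optimality. The closest finite-sample result is Theorem 2 of Bertsimas and McCord (2018). Their bound has no floor, but it contains the weighted distance from the query to the data. For uniform or Gaussian contexts, that distance has order $\sqrt p$ at every subexponential sample size. Sun and Yu (2026) prove consistency of residual-based SAA with nonparametric regressors. Cao et al. (2024) give non-asymptotic regret bounds for learned models of the dependence. Our question is what sensitivity alone permits as $p$ grows.

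**Models with decision dependency.** The sensitivity condition and the gap between stable and optimal decisions come from Perdomo et al. (2020). Farina and Perdomo (2026) obtain stable mixtures without sensitivity, although stability does not imply optimality. Jagadeesan et al. (2022) reach optimality through live deployments. Wang et al. (2018) study active and passive optimization in fixed dimension. These works do not address many contextual features.

**High-dimensional learning.** Learning by low-degree truncation goes back to Linial et al. (1993) and, for Gaussian data, Klivans et al. (2008). Hsu et al. (2021) use it to approximate Lipschitz functions on the cube. Bizeul and Klartag (2025) obtain minimax-order bounds for Lipschitz regression in $L^2$ at subexponential sample sizes. Summing such $L^2$ bounds over a grid of decisions already leads to a polynomial in $p$, but its degree has order $\zeta^{-(d+2)}$. Our degrees have order $\zeta^{-2}$ up to logarithms, and they are polynomial in $d$. Ghorbani et al. (2021) found a staircase in the squared error of kernel methods. The staircase in Theorem 2 is minimax over all methods and holds for general decision losses.

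**Gaussian polynomials.** De and Servedio (2014) decompose Gaussian polynomials into boundedly many nearly Gaussian pieces. De et al. (2017) and Herry et al. (2024) develop related ideas. Lemma 2 rests on this decomposition and on the fourth moment theorem. The additional step is to show that the outer function inherits a Lipschitz bound weighted by the degrees of the pieces.

### Organization

Section 2 states the model and defines the weights. Section 3 presents the algorithm and the theorems, and Section 4 concludes. Complete proofs are in the E-Companion.

### Preliminaries

Norms of vectors and tensors are Euclidean, and $\|\cdot\|_2$ is the $L^2$ norm of a function. We write $[s]_a=\max\{-a,\min\{s,a\}\}$, applied coordinatewise to vectors. The symbol $\Rightarrow$ denotes convergence in law, and $W_1$ is the earth mover's distance.

## 2 Problem Setting and Filtered Weights

### 2.1 Problem Setting and Assumptions

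ASSUMPTION 1 **(Bounded range).** *The region $\mathcal X$ is compact and convex, with nonempty interior and diameter $D$. Outcomes lie in a compact set $\Omega$, and $|l|\le B$.*

ASSUMPTION 2 **(Lipschitz loss).** *The loss is $L_1$-Lipschitz in $x$ and $L_2$-Lipschitz in $y$, where $L_1,L_2>0$.*

ASSUMPTION 3 **(Sensitivity).** *For some $\varepsilon\ge0$ and $\lambda>0$,*
$$W_1(P_{x,z},P_{x',z'})\le\varepsilon\|x-x'\|+\lambda\|z-z'\|.$$

Let $U$ be the uniform law on $\mathcal X$. Let $\nu$ be either the uniform law on $[0,1]^p$ or the standard Gaussian law on $\mathbb R^p$.

ASSUMPTION 4 **(Historical data).** *The records $(x^i,z^i,y^i)$, $i\le N$, are i.i.d., with $y^i\sim P_{x^i,z^i}$ given $(x^i,z^i)$. The pair $(x^i,z^i)$ has a density $\mu$ with respect to $U\otimes\nu$, and $1/\kappa\le\mu\le\kappa$.*

On the cube, this is the density condition in Proposition 1 of [CGD] without its differentiability requirement. Statements about growth in $p$ hold $\kappa$ and all other parameters fixed.

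Set
$$\Lambda=L_1+\varepsilon L_2,\qquad b=\lambda L_2.$$
By Kantorovich–Rubinstein duality, $g$ is $\Lambda$-Lipschitz in $x$ and $b$-Lipschitz in $z$. The error of a data-driven rule $\hat\pi$ is

$$\operatorname{Err}(\hat\pi)=\mathbb E\Big[g(\hat\pi(z),z)-\min_{x\in\mathcal X}g(x,z)\Big].$$

The expectation covers the data and a fresh context $z$ distributed as $z^1$.

### 2.2 Weighted-SAA Estimation

Weighted SAA estimates $g(x,z)$ by $\sum_iw^il(x,y^i)$. The next result identifies two obstacles in high dimension.

PROPOSITION 1 **(Limits of local estimation).** *Let $\mathcal X=\Omega=[-1,1]$, $l(x,y)=(x-y)^2$, $\varepsilon=0$, $\lambda=2$ and $\mu\equiv1$, with $\nu$ uniform.*

*(a) Suppose a rule outputs $\sum_iw^iy^i$, where the weights are nonnegative, sum to at most one, and depend only on $z,z^1,\dots,z^N$. On some instance, its error is at least $\frac13-2\sqrt{2\log(N+1)/p}$.*

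*(b) For any prescribed context $z_0$ and any rule, some instance has expected excess cost at $z_0$ of at least $1-N\omega_p$. Here $\omega_p=e^{-\Theta(p\log p)}$ is the volume of the unit ball.*

Part (a) covers nearest-neighbor and kernel weights computed from the contexts. It applies to weighted SAA, and to CGD started at zero with preset steps of at most $1/2$. These methods therefore need exponentially many records even under the averaged criterion.

### 2.3 Filtered Weights

We use an orthonormal basis $\{e_\alpha:\alpha\in\mathbb N_0^p\}$ of $L^2(\nu)$.

- On the cube, $e_\alpha(z)=\prod_{j:\alpha_j>0}\sqrt2\cos(\pi\alpha_jz_j)$ and $|\alpha|=\sum_j\alpha_j^2$.
- In the Gaussian case, $e_\alpha$ is the normalized Hermite polynomial and $|\alpha|=\sum_j\alpha_j$.

Let $T$ be the operator with $Te_\alpha=e^{-t|\alpha|}e_\alpha$, where $t>0$.

LEMMA 1 **(Dimension-free smoothing).** *There is a pair $(z,z')$, each with law $\nu$, such that $Tu(z)=\mathbb E[u(z')\mid z]$ for all $u\in L^2(\nu)$. Every $b$-Lipschitz $u$ satisfies*
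$$\mathbb P(|u(z')-u(z)|>s)\le2e^{-s^2/(4tb^2)}.$$

The bound does not involve $p$, although $z$ and $z'$ are far apart when $p$ is large. Thus $T$ has small bias at most contexts. To control the variance, we discard its high frequencies.

DEFINITION 1 (FILTERED KERNEL). For an integer $m\ge1$, let
$$K(z,z')=\sum_{|\alpha|\le m}e^{-t|\alpha|}e_\alpha(z)e_\alpha(z').$$

This kernel can be negative, so Proposition 1(a) does not apply to it.

## 3 Algorithm Design and Convergence Analysis

### 3.1 Filtered Weighted SAA

For $0<\zeta\le\min\{B,\Lambda D\}$, set

$$M=\Big(\frac{3\Lambda D}{\zeta}\Big)^d,\qquad \tau=\log\frac{38M\kappa^5B^3}{\zeta^3},\qquad t=\frac{\zeta^2}{4b^2\tau},\qquad m=\Big\lceil\frac{2b^2\tau^2}{\zeta^2}\Big\rceil.\tag{3}$$

Let $\{c_j\}$ be a maximal $(\zeta/\Lambda)$-separated subset of $\mathcal X$. Put $S_j=\{x\in\mathcal X:\|x-c_j\|\le\zeta/\Lambda\}$ and $v_j=U(S_j)$.

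The sets $S_j$ cover $\mathcal X$, and a volume comparison shows that there are at most $M$ of them. By convexity, $S_j$ contains $c_j+\frac{\zeta}{\Lambda D}(\mathcal X-c_j)$. Hence $v_j\ge1/M$.

**Algorithm 1** Filtered Weighted SAA

**Input:** context $z$, dataset $\{x^i,z^i,y^i\}_{i=1}^N$, parameters (3).

1. Compute $K(z,z^i)$ for each record.
2. For each $j$, set $w_j^i=\mathbb I\{x^i\in S_j\}K(z,z^i)\big/\sum_{i'}\mathbb I\{x^{i'}\in S_j\}K(z,z^{i'})$. Use zero weights if the denominator vanishes.
3. Compute $\hat g_j=\sum_iw_j^i\,l(c_j,y^i)$.

**Output:** the point $c_j$ with the smallest $\hat g_j$.

A kernel value is the sum of the first $m+1$ coefficients of a product of $p$ univariate polynomials. Given the net, a decision therefore takes $O(Npm^2+NMd)$ arithmetic operations and at most $NM$ loss evaluations.

### 3.2 Convergence Analysis

#### 3.2.1 Error Bound without a Floor

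Let $H=\#\{\alpha\in\mathbb Z^p:\|\alpha\|^2\le m\}$ on the cube, and $H=\binom{p+m}{m}$ in the Gaussian case. In both cases $H\le(2p+1)^m$.

THEOREM 1 **(Floor-free bound at polynomial sample size).** *Under Assumptions 1–4, Algorithm 1 satisfies $\operatorname{Err}\le15\zeta$ whenever*

$$N\ge N_0:=40\,\kappa^3(B/\zeta)^2MH\times\begin{cases}\tau,&\nu\text{ uniform},\\ e^{\tau},&\nu\text{ Gaussian}.\end{cases}$$

Only $H$ depends on $p$, so $N_0=O(p^m)$. On the cube we also have $H\le(2\sqrt m+1)^p$. For fixed $p$, this gives $N_0=O(\zeta^{-(d+p+2)}\log^{p+1}(1/\zeta))$, which is the usual nonparametric order up to logarithms.

The theorem also removes the floor at a prescribed context $z_0$. Run Algorithm 1 at a point drawn from $\nu$ conditioned on $\|z-z_0\|\le s$. The expected excess cost at $z_0$ is then at most

$$2bs+\frac{15\kappa\zeta}{\nu(\|z-z_0\|\le s)}.$$

For fixed $p$, this can be made arbitrarily small.

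#### 3.2.2 Exact Minimax Error

A *response curve* is a map $Q$ from $\mathcal X$ to distributions on $\Omega$ with $W_1(Q(x),Q(x'))\le\varepsilon\|x-x'\|$. Let $\mathcal M$ be the set of response curves, with distance
$$\|Q-Q'\|=\sup_xW_1(Q(x),Q'(x)).$$

Identify $Q$ with the function $(x,\varphi)\mapsto\int\varphi\,dQ(x)$, where $\varphi$ ranges over the 1-Lipschitz functions that vanish at a fixed point of $\Omega$. Duality and the Arzelà–Ascoli theorem make $\mathcal M$ a compact convex subset of a separable Banach space.

Assumption 3 says exactly that $f:z\mapsto P_{\cdot,z}$ is a $\lambda$-Lipschitz map into $\mathcal M$. Define the regret

$$R(x,Q)=\mathbb E_{Q(x)}l(x,y)-\min_{x'\in\mathcal X}\mathbb E_{Q(x')}l(x',y).$$

It lies in $[0,2B]$, is $\Lambda$-Lipschitz in $x$, and is $2L_2$-Lipschitz in $Q$.

DEFINITION 2 (COST OF IGNORING THE CONTEXT).
$$V(\lambda)=\sup_{r\ge1}\ \sup_{\substack{\Psi:\mathbb R^r\to\mathcal M\\ \lambda\text{-Lipschitz}}}\ \min_{x\in\mathcal X}\ \mathbb E_{\xi\sim\mathcal N(0,I_r)}R(x,\Psi(\xi)).$$

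This is the worst-case regret of a DM who knows the model but must use one decision for all contexts. Its definition involves no data.

For the rest of this section, the context marginal of $\mu$ is exactly $\nu$, and $\mu$ is known, as in a randomized pricing experiment. Let
$$\mathcal R(N,p)=\inf_{\hat\pi}\sup_f\operatorname{Err}(\hat\pi).$$
The infimum is over all rules, including randomized ones. The supremum is over all instances that satisfy Assumption 3.

THEOREM 2 **(Exact minimax error).** *Fix any $\mathcal X$, $\Omega$ and $l$ satisfying Assumptions 1–2, any $\varepsilon,\lambda,\kappa$, and an integer $k\ge0$. Let $\nu$ be Gaussian.*

*(a) For every $\eta>0$ there is a constant $C$, independent of $N$, $p$ and $\mu$, such that*
$$\mathcal R(N,p)\le V\Big(\frac{\lambda}{\sqrt{k+1}}\Big)+\eta+C\sqrt{\frac{p^k}{N}}.$$

*(b) Along any sequence with $p\to\infty$ and $N/p^{k+1}\to0$,*
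$$\liminf\mathcal R(N,p)\ge V\Big(\frac{\lambda}{\sqrt{k+1}}\Big).$$

*In particular,*
$$\mathcal R(N,p)\longrightarrow V\Big(\frac{\lambda}{\sqrt{k+1}}\Big)\qquad\text{when }p^k\ll N\ll p^{k+1}.$$

*For uniform $\nu$, part (a) holds with $\lambda/\sqrt{2\pi}$ in place of $\lambda$, and part (b) holds with $\lambda/\sqrt{12}$ in place of $\lambda$.*

In the worst case, a sample of this size is thus worth exactly a reduction of the context sensitivity by the factor $\sqrt{k+1}$.

The upper bound rests on the following lemma. Write $\mathcal H_j$ for the span of the Hermite polynomials of total degree exactly $j$.

LEMMA 2 **(Structure of Lipschitz responses).** *Let $f_n:\mathbb R^{p_n}\to\mathcal M$ be $\lambda$-Lipschitz, let $z$ be standard Gaussian, and let $\eta>0$. There are integers $r,k_1,\dots,k_r\ge1$, unit-norm polynomials $\xi_{n,i}\in\mathcal H_{k_i}$, and a map $\Psi:\mathbb R^r\to\mathcal M$ such that, along a subsequence:*

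*(i) $\xi_n=(\xi_{n,1},\dots,\xi_{n,r})\Rightarrow\mathcal N(0,I_r)$;*

*(ii) $\|\Psi(s)-\Psi(s')\|\le\lambda\big(\sum_i(s_i-s_i')^2/k_i\big)^{1/2}$ for all $s,s'$;*

*(iii) $\limsup_n\mathbb E\|f_n(z)-\Psi(\xi_n(z))\|\le\eta$.*

*Proof sketch of Theorem 2:* By Lemma 2, the response depends essentially on boundedly many independent Gaussian factors. Policies that use only factors of degree at most $k$ form a class of logarithmic size $O(p^k)$, so the best of them can be learned. By (ii), the response is $\lambda/\sqrt{k+1}$-Lipschitz in the remaining factors. Ignoring those factors costs at most $V(\lambda/\sqrt{k+1})$.

For the lower bound, we feed random polynomials of degree $k+1$ into a nearly worst map $\Psi$. The data reveal almost nothing about their values at a fresh context.

#### 3.2.3 Convex and Strongly Convex Cases

We now evaluate the limit in Theorem 2.

PROPOSITION 2 **(Size of $V$).**

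*(a) Every loss satisfies $V(\lambda)\le b\big(1+\sqrt{2d\log(1+2\Lambda D/b)}\big)$, where $b=\lambda L_2$.*

*(b) Suppose that $l(\cdot,y)-\frac\gamma2\|\cdot\|^2$ is convex for some $\gamma>0$, and that $\nabla_xl$ is continuous and $L_{2g}$-Lipschitz in $y$. Then*
$$V(\lambda)\le\frac{(\varepsilon L_2+\lambda L_{2g}\sqrt d)^2}{2\gamma}.$$

*(c) Let $\varepsilon>0$, $\Omega=[-1,1]$ and $l(x,y)=L_2y+\frac\gamma2\|x-x_0\|^2$, with $\gamma\ge0$ and $x_0$ interior to $\mathcal X$. Then*
$$V(\lambda)=(1+o(1))\,\lambda L_2\sqrt{2d\log(1/\lambda)}\qquad(\lambda\to0).$$

Under (b), the height of the $k$th step is $O(\varepsilon^2+1/k)$. It is therefore $O(1/k)$ when decisions do not affect the distribution. By (c), any fixed $\varepsilon>0$ can slow the eventual decay to $(1+o(1))\lambda L_2\sqrt{d\log k/k}$, even under strong convexity. By (a), the decay is never slower than this.

COROLLARY 1 **(Optimal sample size).** *In the Gaussian setting of Theorem 2, let $0<\zeta<V(\lambda)$ differ from every $V(\lambda/\sqrt{k+1})$. Put*
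$$k^*=\min\{k:V(\lambda/\sqrt{k+1})<\zeta\}.$$
*The least $N$ with $\mathcal R(N,p)\le\zeta$ is $\Theta(p^{k^*})$ as $p\to\infty$. Moreover,*
$$k^*\le(2+o(1))\,d\,(\lambda L_2/\zeta)^2\log(1/\zeta)\qquad(\zeta\to0),$$
*with equality for the losses in Proposition 2(c).*

## 4 Conclusion and Future Directions

Under Assumptions 1–4, the error floor in (2) can be removed with a sample that is polynomial in the number of features. For Gaussian contexts and a known historical policy, Theorem 2 gives the exact limiting error and the optimal degree of that polynomial.

Three questions remain. First, the rule in Theorem 2(a) searches an exponentially large class, and its constant comes from a compactness argument. Algorithm 1 is explicit and efficient, but its degree $m$ exceeds the worst-case $k^*$ by a factor of order $d\log(1/\zeta)$. We do not know whether an efficient method can close this gap. Second, the exact limit is open for non-Gaussian contexts and for unknown historical policies. Third, the degrees are large at high accuracy, and we have not tested the method numerically.

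## References

[CGD] Tackling Decision Dependency in Contextual Stochastic Optimization. Manuscript.

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Science* 66(3).

Bertsimas, D., C. McCord. 2018. Optimization over continuous and multi-dimensional decisions with observational data. *NeurIPS*. arXiv:1807.04183.

Bizeul, P., B. Klartag. 2025. Entropy and learning of Lipschitz functions under log-concave measures. Preprint.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Cao, J., R. Gao, Z. Yang. 2024. Statistical inference of contextual stochastic optimization with endogenous uncertainty. *Optimization Online*.

De, A., E. Mossel, J. Neeman. 2017. Noise stability is computable and approximately low-dimensional. *CCC*.

De, A., R. Servedio. 2014. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*.

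Farina, G., J. C. Perdomo. 2026. The stability of online algorithms in performative prediction. arXiv:2602.24207.

Ghorbani, B., S. Mei, T. Misiakiewicz, A. Montanari. 2021. Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49(2).

Heinrich, S. 1980. Ultraproducts in Banach space theory. *Journal für die reine und angewandte Mathematik* 313.

Herry, R., D. Malicet, G. Poly. 2024. Limit distributions for polynomials with independent and identically distributed entries. Preprint.

Hsu, D., C. Sanford, R. Servedio, E. Vlatakis-Gkaragkounis. 2021. On the approximation power of two-layer networks of random ReLUs. *COLT*.

Jagadeesan, M., T. Zrnic, C. Mendler-Dünner. 2022. Regret minimization with performative feedback. *ICML*. arXiv:2202.00628.

Kallus, N., A. Zhou. 2018. Policy evaluation and optimization with continuous treatments. *AISTATS*.

Klivans, A., R. O'Donnell, R. Servedio. 2008. Learning geometric concepts via Gaussian surface area. *FOCS*.

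Linial, N., Y. Mansour, N. Nisan. 1993. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM* 40(3).

Nourdin, I., G. Peccati. 2012. *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Nualart, D., S. Ortiz-Latorre. 2008. Central limit theorems for multiple stochastic integrals and Malliavin calculus. *Stochastic Processes and their Applications* 118(4).

Nualart, D., G. Peccati. 2005. Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability* 33(1).

Peccati, G., C. Tudor. 2005. Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*.

Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *ICML*.

Sun, H., X. Yu. 2026. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

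Wang, Y., S. Balakrishnan, A. Singh. 2018. Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586.

# E-Companion

## EC.1 Results Used from the Literature

We use the inequalities of Hoeffding and Bernstein, together with three further facts.

**Fact 1** (Boucheron et al. 2013). If $u$ is $b$-Lipschitz and $\xi$ is standard Gaussian, then $u(\xi)-\mathbb Eu(\xi)$ is sub-Gaussian with variance proxy $b^2$. The maximum of $M$ centered variables with variance proxy $b^2$ has mean at most $b\sqrt{2\log M}$.

**Fact 2** (Nourdin and Peccati 2012, Chapter 2). The following hold under the standard Gaussian law in any dimension.

- Every $u\in\mathcal H_j$ satisfies $\langle z,\nabla u\rangle-\Delta u=ju$. Consequently, the part of a $b$-Lipschitz function above degree $j$ has norm at most $b/\sqrt{j+1}$.
- Polynomials satisfy $\|uv\|_2\le C\|u\|_2\|v\|_2$, where $C$ depends only on their degrees.
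- Every $u\in\mathcal H_j$ is the multiple integral $I_j(A)$ of a symmetric $j$-tensor $A$, and $\|u\|_2^2=j!\|A\|^2$. For $1\le a<j$,
$$\mathbb E[I_j(A)I_a(A')I_{j-a}(A'')]=j!\,\langle A,A'\otimes A''\rangle.\tag{EC.1}$$

Write $A^{(a)}$ for $A$ arranged as a $p^a\times p^{j-a}$ matrix.

**Fact 3** (Nualart and Peccati 2005, Peccati and Tudor 2005, Nualart and Ortiz-Latorre 2008). Let $\xi_{n,i}=I_{k_i}(A_{n,i})$, $i\le r$, have covariance matrices tending to the identity. The ambient dimension may vary with $n$. Suppose that $(A_{n,i}^{(a)})^\top A_{n,i}^{(a)}\to0$ in Frobenius norm for all $i$ and $1\le a<k_i$. Then $\xi_n$ converges in law to a standard Gaussian vector, and
$$\langle\nabla\xi_{n,i},\nabla\xi_{n,j}\rangle\to k_i\,\mathbb I\{i=j\}\quad\text{in }L^2.\tag{EC.2}$$

## EC.2 Proofs

### Proof of Proposition 1

(a) For $a\le p$, consider the instance $y=\psi(z_a)$ with $\psi(s)=2s-1$. Its optimal cost is zero, and $\mathbb E\psi(z_a)^2=1/3$. Expanding the square shows that the error is at least
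$$\tfrac13-2\,\mathbb E\sum_iw^i\psi(z_a)\psi(z_a^i).$$

The weights do not depend on $a$. Averaging over $a$ therefore gives at least $\frac13-2\,\mathbb E\max\{0,Z_1,\dots,Z_N\}$, where $Z_i=p^{-1}\sum_a\psi(z_a)\psi(z^i_a)$. Each $Z_i$ is centered and has variance proxy $1/p$. Fact 1 gives the claim.

(b) Consider the two instances $y=\pm(1-\|z-z_0\|)_+$. With probability at least $1-N\omega_p$, no historical context is within distance one of $z_0$, and the two datasets coincide. Any decision $x$ has average excess cost $\frac12[(x-1)^2+(x+1)^2]\ge1$ at $z_0$. ∎

### Proof of Lemma 1

Let $\xi$ be standard Gaussian.

In the Gaussian case, take an independent standard Gaussian $w$, and put
$$z=\sqrt{1-\beta^2}\,w-\beta\xi,\qquad z'=\sqrt{1-\beta^2}\,w+\beta\xi,\qquad\beta^2=\frac{1-e^{-t}}2.$$
These vectors have correlation $e^{-t}$. Mehler's formula identifies the conditional expectation with $T$.

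On the cube, let $\varphi(s)=\operatorname{dist}(s,2\mathbb Z)$ act coordinatewise. Take an independent $w$ uniform on $[0,2]^p$, and put
$$z=\varphi(w-\beta\xi),\qquad z'=\varphi(w+\beta\xi),\qquad\beta^2=\frac{t}{2\pi^2}.$$
Modulo 2, the vector $w-\beta\xi$ is uniform and independent of $\xi$. Since $\cos(\pi j\varphi(s))=\cos(\pi js)$, we obtain $\mathbb E[e_\alpha(z')\mid z]=e^{-t|\alpha|}e_\alpha(z)$.

In both cases, for fixed $w$, the difference $u(z')-u(z)$ is an odd, $2\beta b$-Lipschitz function of $\xi$. It therefore has mean zero. Since $4\beta^2\le2t$, Fact 1 gives the tail bound. ∎

### Proof of Theorem 1

Put $\theta=\zeta/(\kappa B)\le1/\kappa$ and $g_j(z)=g(c_j,z)$. Define
$$h_j(z)=\frac1{v_j}\int_{S_j}\mu(x,z)\,U(dx),\qquad a_j(z)=\frac1{v_j}\int_{S_j}\mathbb E_{P_{x,z}}[l(c_j,y)]\,\mu(x,z)\,U(dx).$$
Then $1/\kappa\le h_j\le\kappa$ and $|a_j|\le Bh_j$. Assumption 3 gives $|a_j-h_jg_j|\le\zeta h_j$.

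Write $\hat g_j=\hat a_j/\hat h_j$, where
$$\hat a_j=\frac1{Nv_j}\sum_i\mathbb I\{x^i\in S_j\}K(z,z^i)\,l(c_j,y^i),$$
and $\hat h_j$ is the same sum without the loss. Given $z$, their means are $Ka_j(z)$ and $Kh_j(z)$, where $K$ acts as an integral operator on $L^2(\nu)$.

We first draw $z$ from $\nu$ and control three errors.

*Smoothing error.* By Lemma 1 and Markov's inequality, outside an event of probability $2M\kappa e^{-\tau}/\theta$,
$$\mathbb P\big(|g_j(z')-g_j(z)|>\zeta\mid z\big)\le\theta/\kappa\quad\text{for all }j.$$
In that case, since $Th_j\ge1/\kappa$,
$$|Ta_j-g_j\,Th_j|\le2\zeta\,Th_j+2B\theta\le4\zeta\,Th_j.$$
Thus $\bar g_j:=Ta_j/Th_j$ lies in $[-B,B]$ and is within $4\zeta$ of $g_j(z)$.

*Truncation error.* The operator $T-K$ has norm at most $e^{-tm}\le e^{-\tau/2}$. By Chebyshev's inequality, outside an event of probability $32M\kappa^2e^{-\tau}/\theta^2$,
$$|(T-K)a_j|\le B\theta/4\quad\text{and}\quad|(T-K)h_j|\le\theta/4\quad\text{for all }j.$$

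*Sampling error.* We claim that, outside an event of probability $4Me^{-\tau}$,
$$|\hat a_j-Ka_j|\le B\theta/4\quad\text{and}\quad|\hat h_j-Kh_j|\le\theta/4\quad\text{for all }j.$$
Given $z$, both $\hat a_j/B$ and $\hat h_j$ are averages of i.i.d. terms with second moment at most $\kappa M\|K(z,\cdot)\|_2^2$.

On the cube, $\sum_{|\alpha|\le m}\|e_\alpha\|_\infty^2=H$. Hence $\|K(z,\cdot)\|_2^2\le H$, and the terms are bounded by $MH$. Bernstein's inequality bounds each failure probability by
$$2\exp\Big(-\frac{N\theta^2}{40\kappa MH}\Big)\le2e^{-\tau}.$$

In the Gaussian case, $\mathbb E_z\|K(z,\cdot)\|_2^2\le H$. Chebyshev's inequality bounds each failure probability by $16\kappa MH/(N\theta^2)\le e^{-\tau}$. A union bound proves the claim in both cases.

*Conclusion.* The three exceptional events have total probability at most $38M\kappa^2e^{-\tau}/\theta^2=\theta$. Under the actual context law, this probability is at most $\kappa\theta=\zeta/B$.

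Outside these events,
$$\hat h_j\ge\frac1\kappa-\frac\theta2\ge\frac1{2\kappa},\qquad|\hat a_j-\bar g_j\hat h_j|\le B\theta=\frac\zeta\kappa.$$
Therefore $|\hat g_j-\bar g_j|\le2\zeta$, and $|\hat g_j-g_j(z)|\le6\zeta$ for every $j$. Some net point is within $\zeta$ of optimal, so the output is within $13\zeta$ of optimal. The exceptional events add at most $2B\cdot\zeta/B=2\zeta$ to the expectation. ∎

### Proof of Lemma 2

*Step 1: primitive polynomials.* Fix a free ultrafilter on $\mathbb N$, and write $\operatorname{Lim}$ for limits along it. Consider the $L^2$-bounded sequences $u=(u_n)$, with $u_n$ a function on $\mathbb R^{p_n}$, under the inner product $\operatorname{Lim}\mathbb E[u_nv_n]$. Modulo null sequences, they form a Hilbert space $\mathbb H$, the ultraproduct (Heinrich 1980).

The sequences with $u_n\in\mathcal H_j$ form a closed subspace $\mathbb W_j$. These subspaces are mutually orthogonal. Put $\mathbb W_{\le j}=\bigoplus_{i\le j}\mathbb W_i$. By Fact 2, termwise multiplication is a continuous bilinear map $\mathbb W_{\le i}\times\mathbb W_{\le j}\to\mathbb W_{\le i+j}$.

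For $j\ge1$, call $u\in\mathbb W_j$ *primitive* if it is orthogonal to every product $vw$ with $v\in\mathbb W_a$, $w\in\mathbb W_{j-a}$ and $1\le a<j$. Let $\mathbb S_j$ be the span of the constants and of all products of primitives whose degrees sum to at most $j$.

We claim that $\mathbb S_j$ is dense in $\mathbb W_{\le j}$. This is clear for $j=0$. For the induction step, let $u\in\mathbb W_{\le j}$ be orthogonal to $\mathbb S_j$. The induction hypothesis gives $u\perp\mathbb W_{\le j-1}$, so $u\in\mathbb W_j$.

The induction hypothesis and continuity of multiplication also place every product $vw$ as above in the closure of $\mathbb S_j$. Hence $u$ is primitive. It then belongs to $\mathbb S_j$, so $u=0$. This proves the claim.

*Step 2: primitives satisfy the condition of Fact 3.* Let $u=(I_j(A_n))$ be primitive, and let $1\le a<j$. Choose tensors $A_n'$ and $A_n''$ of norm at most one with
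$$\langle A_n,A_n'\otimes A_n''\rangle=\|A_n^{(a)}\|_{\rm op}.$$
They can be taken symmetric because $A_n$ is symmetric. Primitivity and (EC.1) give $\operatorname{Lim}\|A_n^{(a)}\|_{\rm op}=0$.

The Frobenius norm of $(A_n^{(a)})^\top A_n^{(a)}$ is at most $\|A_n^{(a)}\|_{\rm op}\|A_n\|$. It therefore also has limit zero along the ultrafilter.

*Step 3: approximation.* Since $\mathcal M$ is compact, there are linear functionals $\phi_1,\dots,\phi_J$ of norm at most one such that
$$\|Q-Q'\|\le\max_{\ell\le J}|\phi_\ell(Q-Q')|+\eta/2\qquad(Q,Q'\in\mathcal M).\tag{EC.3}$$

Each function $\phi_\ell\circ f_n$ is uniformly bounded and $\lambda$-Lipschitz. By Fact 2 and Step 1, the sequence $(\phi_\ell\circ f_n)_n$ is within $\eta/(2J)$ in $\mathbb H$ of a polynomial $\Theta_\ell$ in finitely many primitives.

The primitives of each degree form a linear space. By Gram–Schmidt, we may therefore express all the $\Theta_\ell$ in one orthonormal list of primitives $(\xi_{n,i})_n$, $i\le r$, of degrees $k_i$. We choose representatives of unit norm.

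Only finitely many scalar limits are now relevant: the covariances, the norms in Step 2, and the $J$ approximation errors. Pass to a subsequence along which all of them are ordinary limits. Fact 3 gives (i) and (EC.2).

By tightness, pass to a further subsequence with $(f_n(z),\xi_n(z))\Rightarrow(Y,\xi)$. Define $\Psi(\xi)=\mathbb E[Y\mid\xi]$. It takes values in $\mathcal M$, because $\mathcal M$ is closed and convex.

Conditional expectation is the best $L^2$ predictor, so the portmanteau theorem gives
$$\|\phi_\ell(Y)-\phi_\ell(\Psi(\xi))\|_2\le\|\phi_\ell(Y)-\Theta_\ell(\xi)\|_2\le\frac{\eta}{2J}.$$
Together with (EC.3), this yields
$$\mathbb E\|Y-\Psi(\xi)\|\le\eta.\tag{EC.4}$$

*Step 4: the weighted Lipschitz bound.* Write $|h|_*=(\sum_ih_i^2/k_i)^{1/2}$ for $h\in\mathbb R^r$. Fix any linear functional $\phi$ of norm at most one and any $v\in C_c^\infty(\mathbb R^r;\mathbb R^r)$. Define the vector field
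$$X_n(z)=\sum_ik_i^{-1}v_i(\xi_n(z))\,\nabla\xi_{n,i}(z).$$

Gaussian integration by parts gives
$$\mathbb E\big[\phi(f_n)\,(\langle z,X_n\rangle-\operatorname{div}X_n)\big]=\mathbb E\langle\nabla(\phi\circ f_n),X_n\rangle\le\lambda\,\mathbb E\|X_n\|.$$
By Fact 2,
$$\langle z,X_n\rangle-\operatorname{div}X_n=\sum_iv_i(\xi_n)\xi_{n,i}-\sum_{i,j}k_i^{-1}\partial_jv_i(\xi_n)\langle\nabla\xi_{n,i},\nabla\xi_{n,j}\rangle.$$

By (EC.2), the last sum differs from $(\operatorname{div}v)(\xi_n)$ by $o(1)$ in $L^1$. Likewise, $\|X_n\|^2-|v(\xi_n)|_*^2\to0$ in $L^1$. The remaining expressions are bounded continuous functions of $(f_n,\xi_n)$. Passing to the limit and conditioning on $\xi$, we obtain
$$\mathbb E\big[\phi(\Psi(\xi))\,(\langle\xi,v(\xi)\rangle-\operatorname{div}v(\xi))\big]\le\lambda\,\mathbb E|v(\xi)|_*.$$

Let $w$ be $v$ multiplied by the Gaussian density. The inequality becomes
$$-\int\phi(\Psi(s))\operatorname{div}w(s)\,ds\le\lambda\int|w(s)|_*\,ds\qquad\text{for all }w\in C_c^\infty(\mathbb R^r;\mathbb R^r).$$

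Take $w(s)=h\,\varrho(s_0-s)$, where $\varrho$ is a smooth, compactly supported probability density. This shows that the derivative of $\phi\circ(\Psi*\varrho)$ at $s_0$ in direction $h$ is at most $\lambda|h|_*$. Since $\phi$, $h$ and $s_0$ are arbitrary, $\Psi*\varrho$ satisfies (ii).

As $\varrho$ shrinks to a point, $\Psi*\varrho\to\Psi$ almost everywhere. By Arzelà–Ascoli, $\Psi$ has a version that satisfies (ii) everywhere. For this continuous version, weak convergence and (EC.4) give (iii). ∎

### Proof of Theorem 2(a)

Write $V_k=V(\lambda/\sqrt{k+1})$. We may assume that $\eta$ is small. Take the points $c_j$, the sets $S_j$, the volumes $v_j$ and the bound $M$ from Section 3.1, with $\zeta=\eta$.

*Step 1: a small policy class.* Polynomials of degree at most $k$ form a space of dimension at most $(2p)^k$. For each integer $n\ge1$, fix a $(1/n)$-net of the $L^2$ unit ball of this space, with at most $(3n)^{(2p)^k}$ elements.

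Cut $\mathbb R$ at the multiples of $2^{-n}$ in $[-n,n]$, and let $\mathcal D_n$ be the resulting product partition of $\mathbb R^n$. Let $\Pi_{p,n}$ consist of all policies
$$z\mapsto\sigma(u_1(z),\dots,u_n(z)),$$
where each $u_i$ belongs to the polynomial net and $\sigma:\mathbb R^n\to\{c_j\}$ is constant on the cells of $\mathcal D_n$. Then $\log|\Pi_{p,n}|\le C_np^k$, with $C_n$ independent of $p$.

We claim that a single $n$ satisfies, for every $p$ and every $\lambda$-Lipschitz $f$,
$$\min_{\pi\in\Pi_{p,n}}\mathbb E\,R(\pi(z),f(z))\le V_k+(3+2L_2)\eta.\tag{EC.5}$$

Suppose not. For each $n$, choose a counterexample $f_n$ in some dimension $p_n$, and apply Lemma 2. Split the limiting Gaussian vector as $\xi=(\xi',\xi'')$, where $\xi'$ contains the coordinates with $k_i\le k$. Either part may be empty.

By (ii), the map $\Psi(s',\cdot)$ is $\lambda/\sqrt{k+1}$-Lipschitz for every $s'$. Definition 2 therefore gives
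$$\min_j\bar R(c_j,s')\le V_k+\eta,\qquad\text{where }\bar R(x,s'):=\mathbb E\,R(x,\Psi(s',\xi'')).$$

The function $\bar R$ is bounded, and it is Lipschitz in $s'$. Take a sufficiently fine dyadic partition of a sufficiently large cube, and assign to each cell the best net point for its center. Use any fixed net point outside the cube. Since $\xi'$ and $\xi''$ are independent, the resulting step function $\sigma$ satisfies
$$\mathbb E\,R(\sigma(\xi'),\Psi(\xi))\le V_k+2\eta.$$

Replace the low-degree polynomials $\xi_n'$ by their nearest elements $\tilde\xi_n'$ of the $(1/n)$-net. Then $(\tilde\xi_n',\xi_n)\Rightarrow(\xi',\xi)$. The cell boundaries have Gaussian measure zero, so weak convergence and (iii) give
$$\limsup_n\mathbb E\,R(\sigma(\tilde\xi_n'),f_n)\le V_k+2\eta+2L_2\eta.$$

For large $n$, the policy $\sigma(\tilde\xi_n')$ belongs to $\Pi_{p_n,n}$, with the extra arguments unused. This contradiction proves (EC.5).

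*Step 2: selection from the data.* Fix this $n$. We use inverse propensity weighting for continuous decisions, as in Kallus and Zhou (2018). For $\pi\in\Pi_{p,n}$, let
$$\hat G(\pi)=\frac1N\sum_{i=1}^N\sum_j\frac{\mathbb I\{\pi(z^i)=c_j,\ x^i\in S_j\}}{v_j\,\mu(x^i,z^i)}\,l(c_j,y^i).$$

Each of the $N$ summands is bounded by $\kappa MB$ in absolute value. By Assumption 3, $|\mathbb E\hat G(\pi)-\mathbb Eg(\pi(z),z)|\le\eta$. Hoeffding's lemma and Fact 1 give
$$\mathbb E\max_{\pi\in\Pi_{p,n}}|\hat G(\pi)-\mathbb E\hat G(\pi)|\le\kappa MB\sqrt{\frac{2\log(2|\Pi_{p,n}|)}N}.$$

A minimizer of $\hat G$ thus has error at most $V_k+(5+2L_2)\eta+C\sqrt{p^k/N}$. Rescaling $\eta$ proves the Gaussian statement.

For the cube, apply the inverse normal distribution function to each coordinate of each context. The transformed contexts are Gaussian. The normal distribution function is $(2\pi)^{-1/2}$-Lipschitz, so the transformed instance is $\lambda/\sqrt{2\pi}$-Lipschitz. ∎

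### Proof of Theorem 2(b)

The proof uses only that the coordinates of $z$ are i.i.d., sub-Gaussian, centered and of variance one. On the cube, the change of variables $z\mapsto\sqrt{12}(z-\frac12\mathbf 1)$ achieves this and replaces $\lambda$ by $\lambda/\sqrt{12}$.

Put $q=k+1$, and fix any $\lambda/\sqrt q$-Lipschitz map $\Psi:\mathbb R^r\to\mathcal M$. Fix also $\theta\in(0,1)$ and $a>0$, and write $\Psi_0(s)=\Psi(\theta[s]_a)$. Constants below may depend on $q,r,\theta,a$.

*Step 1: random polynomials.* Let $n=\lfloor p/(rq)\rfloor$. Select disjoint coordinate blocks $z^{(j,\ell)}\in\mathbb R^n$ for $j\le r$ and $\ell\le q$. Let $A_1,\dots,A_r$ be independent $q$-tensors with i.i.d. standard Gaussian entries, and define
$$\Phi_j(z)=n^{-q/2}\,z^{(j,1)}\otimes\cdots\otimes z^{(j,q)},\qquad u_j(z)=\langle A_j,\Phi_j(z)\rangle.$$

Regard $u_j$ as a function of its own $q$ blocks. Let $G_j\subset\mathbb R^{nq}$ be the set on which every block has norm at most $2\sqrt n$ and $\|\nabla u_j\|\le\sqrt{q/\theta}$.

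Given $z$, the squared norm of the gradient in block $\ell$ has the law of
$$\frac{\chi_n^2}{n}\prod_{\ell'\ne\ell}\frac{\|z^{(j,\ell')}\|^2}{n}.$$
By Bernstein's inequality, each factor concentrates exponentially around one. A random context therefore falls outside $G_j$ with probability at most $Ce^{-cn}$, where the probability includes $A_j$.

*Step 2: an admissible instance.* Let $\mathcal E$ be the event that
$$|\langle A_j,w_1\otimes\cdots\otimes w_q\rangle|\le C_0\sqrt n$$
for every $j$ and all unit vectors $w_1,\dots,w_q$.

A $1/(2q)$-net of the unit sphere can be chosen with at most $(1+4q)^n$ points. By multilinearity, the supremum above is at most twice the maximum over the product of these nets. A Gaussian union bound gives $\mathbb P(\mathcal E)\to1$ for large $C_0$.

On $\mathcal E$, the Hessian of $u_j$ has operator norm at most $C/\sqrt n$ throughout the convex set where all blocks have norm at most $2\sqrt n$. Indeed, its diagonal blocks vanish, and each other block has norm at most $n^{-q/2}\,C_0\sqrt n\,(2\sqrt n)^{q-2}$.

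Consequently, if $z,z'\in G_j$, $\|z-z'\|\le2a$ and $n$ is large, then
$$|u_j(z)-u_j(z')|\le\Big(\sqrt{q/\theta}+\frac{Ca}{\sqrt n}\Big)\|z-z'\|\le\frac{\sqrt q}\theta\|z-z'\|.$$
For more distant pairs, the clipped values differ by at most $2a\le\|z-z'\|$. Thus $[u_j]_a$ is $\sqrt q/\theta$-Lipschitz on $G_j$.

Extend it to all of $\mathbb R^{nq}$, with the same constant, by McShane's formula
$$\tilde u_j(z)=\inf_{z'\in G_j}\Big\{[u_j(z')]_a+\frac{\sqrt q}\theta\|z-z'\|\Big\}.$$
Set $\tilde u_j=0$ if $G_j$ is empty or $\mathcal E$ fails.

The functions $\tilde u_j$ depend on disjoint coordinates, so the vector $(\tilde u_1,\dots,\tilde u_r)$ is also $\sqrt q/\theta$-Lipschitz. Hence
$$f=\Psi(\theta\tilde u_1,\dots,\theta\tilde u_r)$$
is $\lambda$-Lipschitz for every realization of the tensors. It follows that $\mathcal R(N,p)$ is at least the Bayes error for this random $f$.

With probability at least $\mathbb P(\mathcal E)-C(N+1)e^{-cn}\to1$, the map $f$ agrees with $f^0=\Psi_0(u_1,\dots,u_r)$ at all historical contexts and at the fresh one. On that event, the two datasets can be coupled to coincide. Regret is bounded, so the Bayes errors for $f$ and $f^0$ differ by $o(1)$.

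*Step 3: the posterior under $f^0$.* Reveal all the values $u_j(z^i)$ to the DM. This cannot increase the Bayes error. Given these values and the contexts, the records contain no further information about the tensors.

Let $\Gamma_j$ be the orthogonal projection onto the span of $\Phi_j(z^1),\dots,\Phi_j(z^N)$. At the fresh context, the values $u_j(z)$ are conditionally independent Gaussians with means and variances
$$m_j=\langle A_j,\Gamma_j\Phi_j(z)\rangle,\qquad s_j^2=\|\Phi_j(z)\|^2-\|\Gamma_j\Phi_j(z)\|^2.$$

Since $\mathbb E[\Phi_j(z)\Phi_j(z)^\top]=n^{-q}I$ and $\Gamma_j$ has rank at most $N$,
$$\mathbb Em_j^2=\mathbb E\|\Gamma_j\Phi_j(z)\|^2\le N/n^q\to0.$$
Also $\|\Phi_j(z)\|^2\to1$ in $L^1$. The $W_1$ distance between the posterior law of $(u_j(z))_j$ and the standard Gaussian law is at most $\sum_j(|m_j|+|s_j-1|)$. Its expectation therefore tends to zero.

The map $s\mapsto R(x,\Psi_0(s))$ is Lipschitz, uniformly in $x$. Whatever decision the DM takes, we conclude that
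$$\liminf\mathcal R(N,p)\ge\min_x\mathbb E\,R\big(x,\Psi(\theta[\xi]_a)\big).$$

Let $a\to\infty$ and $\theta\uparrow1$. The right side tends to $\min_x\mathbb E\,R(x,\Psi(\xi))$, because $\mathbb E\|\theta[\xi]_a-\xi\|\to0$. Taking the supremum over $r$ and $\Psi$ finishes the proof. ∎

### Proof of Proposition 2

In (a) and (b), fix any instance from Definition 2, with Gaussian context $\xi$.

(a) Take a $(b/\Lambda)$-net $\{c_j\}$ of $\mathcal X$ with at most $(1+2\Lambda D/b)^d$ points. Then
$$\min_x\mathbb Eg(x,\xi)-\mathbb E\min_xg(x,\xi)\le b+\mathbb E\max_j\big\{\mathbb Eg(c_j,\xi)-g(c_j,\xi)\big\}.$$
Fact 1 bounds the last term.

(b) Let $G(x,z)=\mathbb E_{P_{x,z}}\nabla_xl(x,y)$. The map $x\mapsto\operatorname{Proj}_{\mathcal X}(x-\mathbb EG(x,\xi))$ is continuous, so it has a fixed point $\bar x$ by Brouwer's theorem. Thus $\langle\mathbb EG(\bar x,\xi),x-\bar x\rangle\ge0$ for all $x\in\mathcal X$.

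Put $Z=G(\bar x,\xi)-\mathbb EG(\bar x,\xi)$. Each coordinate of $Z$ is $\lambda L_{2g}$-Lipschitz in $\xi$, so Fact 2 gives $\mathbb E\|Z\|^2\le d\lambda^2L_{2g}^2$. Sensitivity and strong convexity yield
$$g(x,\xi)-g(\bar x,\xi)\ge-(\varepsilon L_2+\|Z\|)\|x-\bar x\|+\frac\gamma2\|x-\bar x\|^2\ge-\frac{(\varepsilon L_2+\|Z\|)^2}{2\gamma}.$$
Minimize over $x$ and take expectations.

(c) Part (a) gives the upper bound. For the lower bound, choose $s>0$ so that the ball of radius $s$ about $x_0$ lies in $\mathcal X$, with $\gamma s\le\varepsilon L_2/2$ and $\gamma s^2\le L_2$.

Put $a=\lambda\log(1/\lambda)$, and take a maximal $(4a/\varepsilon)$-separated set $c_1,\dots,c_r$ in that ball. Then $\log r=(1+o(1))\,d\log(1/\lambda)$. For $z\in\mathbb R^r$, let $P_{x,z}$ be the point mass at
$$y(x,z)=-\frac{\gamma}{2L_2}\min\{\|x-x_0\|,s\}^2+\sum_{j=1}^r[\lambda z_j]_{(a-\varepsilon\|x-c_j\|/2)_+}.$$

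At each $x$, at most one summand is nonzero. Hence $y$ is $\varepsilon$-Lipschitz in $x$ and $\lambda$-Lipschitz in $z$. It lies in $[-1,1]$ when $\lambda$ is small.

By symmetry, $\mathbb Eg(x,\xi)\ge0$ for every $x$. Also $g(c_j,\xi)=L_2[\lambda\xi_j]_a$. The clipping level $\log(1/\lambda)$ is much larger than $\sqrt{\log r}$, so
$$V(\lambda)\ge\lambda L_2\,\mathbb E\Big[\max_j(-\xi_j)\Big]_{\log(1/\lambda)}=(1+o(1))\,\lambda L_2\sqrt{2\log r}.\qquad∎$$

### Proof of Corollary 1

Proposition 2(a) shows that $k^*$ is finite, and $k^*\ge1$ because $\zeta<V(\lambda)$. Theorem 2(a), with $k=k^*$ and small $\eta$, shows that $O(p^{k^*})$ samples suffice.

Suppose the least sufficient sample size were $o(p^{k^*})$ along a subsequence. Theorem 2(b) with $k=k^*-1$ would then give $\zeta\ge V(\lambda/\sqrt{k^*})$. This contradicts the choice of $k^*$ and $\zeta$.

Finally, Proposition 2(a) gives
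$$V\big(\lambda/\sqrt{k+1}\big)\le(1+o(1))\,\lambda L_2\sqrt{\frac{d\log k}{k}}\qquad(k\to\infty),$$
with equality for the losses in Proposition 2(c). Solving this relation for $k$ gives the stated asymptotics. ∎
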